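# The Certainty Factor Model under the Most Favourable Probability Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The certainty factor model combines co-concluding production rules by a formula that is known not to follow from Shortliffe and Buchanan's definition of a certainty factor. We ask how well the formula can agree with that definition if the probability distribution may be chosen freely. The evidence comes from tests, every outcome has a rule, and any subset of the tests may be consulted. For yes/no tests whose outcomes are neither neutral nor conclusive, we show that exact agreement is possible with two tests and impossible with three, at every prior. We then study the least attainable worst-case error, for rule values from a fixed finite set that excludes 0 and ±1. As the number of tests grows, this error has a positive limit. For weak rules the limit approaches a constant between 0.031 and 0.032 if the prior is 1/2, and it approaches 1/2 if the prior also tends to 0 or 1.

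## 1. INTRODUCTION

Shortliffe and Buchanan [1] defined a certainty factor as a normalised change in the probability of a hypothesis. Systems of the EMYCIN family compute the certainty factor for several pieces of evidence from those for the separate pieces, by a fixed combination function. Van der Gaag [2] distinguishes the computed value from the actual one. She interprets a parallel composition of derivations as the intersection of the evidence used, so that every computed value can be checked against a probability distribution. Refining an analysis by Adams [3], she shows that two derivations pointing the same way are combined correctly under certain independence assumptions. She observes that conflicting derivations are not always combined correctly, and does not examine the size of the error.

Such results leave open whether other assumptions would do better. In this paper we therefore make no assumptions about dependence, and ask:

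*Is there any distribution for which the computed value is right in every consultation? If not, how close can the best distribution come?*

The earlier work known to us addresses different questions. Heckerman [4] shows that the original definition makes successive updating depend on the order of the evidence, and Horvitz and Heckerman [5] show that it conflicts with modularity under conditional independence. These arguments require a rule to keep its value when the prior is replaced by an updated probability. In [2], and here, all values refer to one fixed prior, so those arguments do not apply. Heckerman also obtains the combination function exactly after redefining certainty factors through likelihood ratios. Tammet, Järv and Draheim [6] obtain it from a mechanism in which items of evidence refute one another. Both change the meaning of the numbers. Wise [7] retains the meaning and measures errors experimentally, for particular distributions. The idea of asking whether a formula is compatible with *some* joint distribution appears in Dawid, DeGroot and Mortera [8], for linear, harmonic and logarithmic opinion pools.

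Call a test *proper* if it has confirming and disconfirming outcomes and none of its rules has the value 0, +1 or −1. Our results are as follows.

1. At every prior, some pair of proper yes/no tests is combined exactly, including when the outcomes conflict. No three proper yes/no tests are combined exactly, whatever their values and the prior (Theorem 4.1). The restrictions to proper tests and to two outcomes cannot be dropped.
2. On a fixed finite scale of values excluding 0 and ±1, the worst-case error stays bounded away from zero as the number of tests grows, for each prior and any number of outcomes (Theorem 5.1).
3. For many weak proper tests, we determine the limiting least error at prior 1/2, where it is just over 0.03, and at priors tending to 0 or 1, where it is 1/2 (Theorem 5.1). The bound 1/2 is already met by distributions in which essentially only the sign of the computed value matters.

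Section 2 lists the standard results we use and Section 3 formalises the question. Section 4 treats exact agreement and Section 5 the least error.

## 2. SOME PROBABILITY THEORY

Sections 3 and 4 need only conditional probabilities on finite sample spaces. Section 5 uses the optional stopping theorem and the following facts. The first three can be found in [9] and the last in [10].

(F1) *De Finetti's theorem.* An infinite exchangeable sequence with values in a finite set is a mixture of independent, identically distributed sequences.

(F2) For an event $h$, the probabilities $P(h\mid X_1,\dots,X_k)$ converge almost surely to $P(h\mid X_1,X_2,\dots)$.

(F3) Consider a random walk with bounded, nonzero, independent and identically distributed steps. If the mean step is negative, the walk tends almost surely to $-\infty$. Otherwise it is almost surely unbounded above.

(F4) A finite convex function on an open convex subset of a Euclidean space is differentiable almost everywhere.

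## 3. A FORMAL DESCRIPTION OF THE PROBLEM

### 3.1. Rule Bases and their Realisations

Throughout, $h$ is a hypothesis with prior $p\in(0,1)$, and $q=1-p$.

**DEFINITION 3.1.** The *actual certainty factor* of $h$ given an event $e$ of positive probability is $C(P(h\mid e))$, where
$$C(z)=\frac{z-p}{q}\quad(z\ge p),\qquad C(z)=\frac{z-p}{p}\quad(z\le p).$$
The *combination function* is
$$x\oplus y=\begin{cases}x+y-xy& x,y\ge0,\\ x+y+xy& x,y\le 0,\\ \dfrac{x+y}{1-\min\{|x|,|y|\}}&\text{otherwise.}\end{cases}$$
It is undefined if $\{x,y\}=\{1,-1\}$.

These are the functions of Definitions 3.9 and 3.14 of [2].

**DEFINITION 3.2.** A *rule base* consists of finitely many *tests*, each with finitely many *outcomes*. Each outcome $e$ has a rule $e\to h$ with a *value* in $[-1,1]$. An outcome is *neutral* if its value is 0 and *conclusive* if its value is ±1. A test is *proper* if it has values of both signs and no neutral or conclusive outcome. It is *binary* if it has two outcomes.

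A *consultation* selects some of the tests, possibly none, and one outcome of each. Its *computed certainty factor* is the $\oplus$-combination of the selected values, and is 0 for the empty consultation.

**DEFINITION 3.3.** A *realisation* of a rule base is a finite probability space with an event $h$ and, for each test, a partition into events indexed by its outcomes. A consultation is identified with the intersection of its outcomes. Consultations containing both +1 and −1 must have probability zero.

The *error* of the realisation is the largest absolute difference between the actual and the computed certainty factor, over all consultations of positive probability. A realisation with error zero is *exact*.

Thus a consultation is a parallel composition of derivations in the sense of [2], with the evidence observed with certainty. Deleting a test does not increase the error.

### 3.2. Weights

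The additive form of $\oplus$ is well known; see Hájek [11] and Heckerman [4]. Let
$$\varphi(t)=1-e^{-t}\quad(t\ge0),\qquad \varphi(t)=e^{t}-1\quad(t\le0).$$
The *weight* of a value $x\in(-1,1)$ is $\varphi^{-1}(x)$. For a consultation $\sigma$ without conclusive outcomes, let $t(\sigma)$ be the sum of its weights. We call $y(\sigma)=e^{t(\sigma)}$ its *factor*.

**PROPOSITION 3.1.** *The computed certainty factor of $\sigma$ is $\varphi(t(\sigma))$. It equals the actual one if and only if $P(h\mid\sigma)=F(y(\sigma))$, where*
$$F(y)=py\quad(y\le1),\qquad F(y)=1-q/y\quad(y\ge1).$$

**PROOF.** For $x,x'\ge0$ we have $1-x\oplus x'=(1-x)(1-x')$. For $x\ge -x'\ge0$ we have $1-x\oplus x'=(1-x)/(1+x')$. In both cases the weights add, and the other cases follow by changing signs. Finally, $C(F(e^t))=\varphi(t)$. ∎

Replacing $h$ by its complement and negating all values preserves the error. It interchanges $p$ and $q$ and inverts all factors. We call this operation *reflection*.

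## 4. AN ANALYSIS OF EXACT REALISATIONS

A proper binary test $i$ has a positive outcome with factor $U_i>1$ and a negative outcome with factor $D_i\in(0,1)$.

### 4.1. Two Binary Tests

**PROPOSITION 4.1.** *Let $p\ge1/2$, $U>1$ and $D=q/(pU)$. The rule base of two binary tests, both with factors $U$ and $D$, has an exact realisation with prior $p$.*

**PROOF.** Put $A=q(U-1)$ and $B=pU-q$; both are positive. Give the outcome pairs $++$, $+-$, $-+$, $--$ probabilities proportional to
$$\frac{UB}{A},\qquad 1,\qquad 1,\qquad \frac{pUA}{qB}.$$
Give $h$ the conditional probabilities prescribed by $F$, namely $1-q/U^2$, $q$, $q$ and $q^2/(pU^2)$.

It remains to check that these average to $F(U)=1-q/U$ given one positive outcome, to $F(D)=q/U$ given one negative outcome, and to $p$ overall. The three conditions are
$$\frac{UB}{A}\cdot\frac{A}{U^2}=\frac BU,\qquad \frac AU=\frac{pUA}{qB}\cdot\frac{qB}{pU^2},\qquad \Big(\frac{UB}{A}+1\Big)\frac AU=\Big(1+\frac{pUA}{qB}\Big)\frac BU .$$
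The first two are immediate, and both sides of the third equal $pU-q/U$. ∎

### 4.2. Three Binary Tests

For a proper binary test $i$ define
$$r_i(y)=\frac{F(y)-F(yD_i)}{F(yU_i)-F(yD_i)}\in(0,1),\qquad R_i=r_i\circ F^{-1}.$$

**LEMMA 4.1.** *In an exact realisation of proper binary tests, all consultations have positive probability. Let $\sigma$ have factor $y$ and not involve test $i$. Then:*

1. *Test $i$ is positive with probability $r_i(y)$ given $\sigma$.*
2. *If $\sigma$ does not involve test $j\ne i$ either, then the points of the graph of $R_i$ above $F(yD_j)$, $F(y)$ and $F(yU_j)$ are collinear.*

**PROOF.** Suppose $P(\sigma)>0$, and let $r$ be the probability in (1). Exactness gives $F(y)=rF(yU_i)+(1-r)F(yD_i)$, so $r=r_i(y)$. Positivity of all consultations follows by induction.

Conditioning on test $j$ expresses both $F(y)$ and $r_i(y)$ as averages of their values at $yU_j$ and $yD_j$. The coefficients are $r_j(y)$ and $1-r_j(y)$ in both cases. This proves (2). ∎

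**LEMMA 4.2.** *For a proper binary test, with the index omitted, the following hold.*

1. *For $y\le1$, we have $r(y)=(1-D)/(U-D)$ if and only if $F(yU)=pyU$.*
2. *$R$ is strictly convex on $[F(1/U),p]$.*
3. *If $p\le1/2$, then $R$ is concave on $[p,1)$ and strictly concave on $[p,F(1/D)]$.*

**PROOF.** For $y\le1$ we have $r(y)=py(1-D)/(F(yU)-pyD)$, which gives (1).

For $a,b>0$, consider $g_{a,b}(z)=z^2/(z-a-bz^2)$ on an interval where the denominator is positive. The interval lies between the roots $0<z_1<z_2$ of the denominator, and
$$g_{a,b}(z)=-\frac1b+\frac{1}{b(z_2-z_1)}\Big(\frac{z_1^2}{z-z_1}+\frac{z_2^2}{z_2-z}\Big).$$
So $g_{a,b}$ is strictly convex there. Its derivative has the sign of $z-2a$.

For $1/U\le y\le1$ and $z=F(y)$, we have $r=(1-D)\,g_{pq/U,\,D}(z)$. This gives (2).

For $y\ge1$ put $z=1-F(y)$. If $qD\le z\le q$, then $1-r=(1-1/U)\,g_{pqD,\,1/U}(z)$, which is strictly convex. If $z\le qD$, then $1-r$ is constant. The right derivative at $z=qD$ has the sign of $1-2p\ge0$, so the two pieces join to a convex function. This gives (3). ∎

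The next proposition shows that a positive outcome which outweighs one negative outcome forces a much stronger imbalance. From here on, $i,j,k$ denote the three tests in some order.

**PROPOSITION 4.2.** *Suppose three proper binary tests have an exact realisation with $p\le1/2$. If $U_iD_j\ge1$, then $U_kD_iD_j\ge1$.*

**PROOF.** Apply Lemma 4.1(2) to the empty consultation and to the positive outcome of test $k$. The graph of $R_i$ is then collinear above each of the triples
$$(a,p,c)=\big(F(D_j),F(1),F(U_j)\big),\qquad (a',b',c')=\big(F(U_kD_j),F(U_k),F(U_kU_j)\big).$$
Here $a<a'$, $p<b'$ and $c<c'$. By hypothesis, $a\ge F(1/U_i)$.

Let $\chi$ be $R_i$ minus the line through the first triple. By Lemma 4.2, $\chi$ is negative on $(a,p)$ and nonnegative on $[p,c]$. On $[c,1)$ it is nonpositive and nonincreasing. Let $\ell$ be the line that agrees with $\chi$ at $a',b',c'$.

Suppose $a'<p$, so that $\ell(a')<0$. We distinguish two cases.

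- If $b'\le c$, then $\ell(b')\ge0$. Hence $\chi(c')=\ell(c')>0$, which contradicts $c'>c$.
- If $b'>c$, then $\ell$ is nonincreasing, and concavity gives $\ell(c)\ge\chi(c)=0$. Hence $\ell(a')\ge0$, again a contradiction.

So $a'\ge p$. The concave function $R_i$ meets a line at three points of $[a',c']$, including the endpoints, and is therefore affine on that interval. Lemma 4.2(3) gives $a'\ge F(1/D_i)$, which is the assertion. ∎

The next proposition excludes such an imbalance. We state it in reflected form.

**PROPOSITION 4.3.** *Three proper binary tests with $U_iD_j<1$ for all $i\ne j$ have no exact realisation, at any prior.*

**PROOF.** Suppose there is one. We first show that
$$F(y(\sigma))=p\,y(\sigma)\quad\text{whenever $\sigma$ contains a negative outcome.}\tag{4.1}$$
By hypothesis $y(\sigma)<1$, except possibly when $y(\sigma)=D_kU_iU_j$. For this case, Lemma 4.2(1) shows that $r_i$ equals $(1-D_i)/(U_i-D_i)$ at $D_kD_j$ and at $D_k$. By collinearity it has the same value at $D_kU_j<1$. Lemma 4.2(1) now gives (4.1).

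Let $\sigma$ be either the empty consultation or the positive outcome of test $k$. Its factor $u$ is 1 or $U_k$. Let $m_{++},m_{+-},m_{-+},m_{--}$ be the probabilities of its extensions by tests $i$ and $j$, in that order. From (4.1) and Lemma 4.1(1),
$$\frac{m_{+-}}{m_{--}}=\frac{1-D_i}{U_i-1},\qquad \frac{m_{-+}}{m_{--}}=\frac{1-D_j}{U_j-1}.\tag{4.2}$$

Let $\tau$ be a consultation with factor $y$ that has no negative outcome and does not involve test $i$. By (4.1), Lemma 4.1(1) reads
$$q(1-1/U_i)\,P(\tau,\ i\text{ positive})=\psi(y)\,P(\tau,\ i\text{ negative}),\qquad \psi(y)=y-q-pD_iy^2 .$$
Apply this to $\sigma$, and to $\sigma$ extended by the positive outcome of $j$. Subtracting gives
$$q(1-1/U_i)\,m_{+-}=\psi(u)\,m_{--}+\big(\psi(u)-\psi(uU_j)\big)\,m_{-+}.$$
Substituting (4.2), we obtain
$$pD_i\,a\,u^2-D_j\,u+q\,b=0,$$
where
$$a=1-(1-D_j)(1+U_j),\qquad b=1+\frac{1-D_i}{U_i}.$$

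This equation holds for $u=1$ and for $u=U_k$. The formulas for the sum and the product of the roots give $a>0$ and
$$p=\frac{D_j}{D_i\,a\,(1+U_k)},\qquad q=\frac{D_jU_k}{b\,(1+U_k)}.$$
Now $a<2D_j-1<D_j^2$ and $b<2-D_i<1/D_i$. With $v=D_iD_j$, the identity $p+q=1$ therefore implies
$$1+U_k>\frac1v+U_kv,\qquad\text{that is,}\qquad (1-v)\Big(U_k-\frac1v\Big)>0 .$$
So $U_kD_iD_j>1$, contrary to the hypothesis. ∎

### 4.3. Other Tests

The obstruction depends on the tests being proper and binary. With conclusive outcomes, any number of tests and any values can be accommodated.

**PROPOSITION 4.4.** *Take any prior and any rule base with values in $(-1,1)$. Add to each test one outcome with value $+1$ and one with value $-1$. The enlarged rule base has an exact realisation with that prior, in which every original consultation has positive probability.*

**PROOF.** Give mass 1 to each original consultation $\sigma$ that involves all tests, and put the fraction $F(y(\sigma))$ of this mass in $h$.

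Treat the other original consultations in order of decreasing size. If the fraction of the mass of $\sigma$ lying in $h$ is below $F(y(\sigma))$, add a point of $h$ that has the outcomes of $\sigma$ and the outcome $+1$ on every other test. Since $F(y(\sigma))<1$, its mass can be chosen to make the fraction correct. If the fraction is too large, use a point outside $h$ and the outcome $-1$.

The new point belongs to no consultation treated earlier. The last step, for the empty consultation, makes the prior equal to $p$ after normalisation. Consultations with a conclusive outcome are correct by construction. ∎

In particular, any certainty factors for events $e_1,\dots,e_n$, conflicting or not but different from ±1, can be combined exactly on all intersections of these events. The obstruction of Section 4.2 arises when the complements also have rules.

**EXAMPLE 4.1.** Any number of binary tests is possible if each has one conclusive outcome of the same sign. Let test $i$ have the values $+1$ and $D_i-1$, with $0<D_i<1$. Let $P(K=k)=qp^k$ for $k\ge0$, and let $h=\{K\ge1\}$. Given $K$, let the tests be independent, with test $i$ negative with probability $D_i^K$. Record only $h$ and the outcomes.

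A positive outcome implies $h$. A consultation with only negative outcomes and factor $y$ has probability $q/(1-py)$, of which $q$ lies outside $h$. So it gives $h$ the probability $py$, as required.

**EXAMPLE 4.2.** Three proper tests with four outcomes can be exact. Let $p=1/2$. Label the outcomes $\pm1,\pm3$ and give them the values $\pm\frac12,\pm\frac78$, so that label $j$ has weight $j\ln2$. Give every ordering of the following triples, and of their negatives, the mass shown. All other triples have mass zero.

| triple | $(1,1,1)$ | $(1,1,-1)$ | $(1,1,-3)$ | $(1,-3,-3)$ | $(-3,-3,-3)$ |
|---|---|---|---|---|---|
| mass | 518 | 14 | 49 | 56 | 64 |

Give $h$ the probability prescribed by $F$ on each triple. Since $C(z)=2z-1$ is affine, it suffices to check that adding one test changes the computed value by zero on average. For the empty consultation and for $(1,-1)$ this holds by symmetry. Up to symmetry, the remaining cases are
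$$\begin{aligned}(1,1):&\quad \tfrac{518}{8}-\tfrac{14}{4}-49\cdot\tfrac54=0, &\qquad (1):&\quad\tfrac{581}{4}-\tfrac{28}{2}-105\cdot\tfrac54=0,\\ (1,-3):&\quad\tfrac{49}{4}-56\cdot\tfrac7{32}=0, & (-3):&\quad\tfrac{105}{8}-120\cdot\tfrac7{64}=0,\\ (-3,-3):&\quad\tfrac{56}{64}-64\cdot\tfrac7{512}=0.\end{aligned}$$

### 4.4. Summary

The results on binary tests combine to the following theorem. Section 4.3 shows that neither "proper" nor "binary" can be omitted from it.

**THEOREM 4.1.** *For every prior $p\in(0,1)$, some rule base of two proper binary tests has an exact realisation with prior $p$. No rule base containing three proper binary tests has an exact realisation.*

**PROOF.** The first statement follows from Proposition 4.1 and reflection.

For the second, delete all other tests and assume by reflection that $p\le1/2$. By Proposition 4.3, $U_iD_j\ge1$ for some $i\ne j$. Proposition 4.2 gives $U_kD_iD_j\ge1$, so $U_kD_j>1$ and $U_kD_i>1$. Two further applications give $U_iD_jD_k\ge1$ and $U_jD_iD_k\ge1$. Hence $U_lD_m>1$ for all $l\ne m$. The reflected rule base then contradicts Proposition 4.3. ∎

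## 5. THE LEAST ERROR FOR MANY TESTS

In this section tests may have any finite number of outcomes, and need not be alike.

**DEFINITION 5.1.** A *scale* is a finite set $\Gamma\subset(-1,1)\setminus\{0\}$ containing values of both signs. We write $\gamma=\max_{x\in\Gamma}|x|$, and $d=-\ln(1-\gamma)$ for the largest absolute weight.

Let $\varepsilon_n(p,\Gamma)$ be the infimum of the error over all rule bases with $n$ tests and values in $\Gamma$, and over all their realisations with prior $p$. This is nondecreasing in $n$. Its limit is denoted by $\varepsilon(p,\Gamma)$.

### 5.1. Upper Bounds

A *logistic curve* is a function
$$L(t)=\frac{a_0+a_1e^{\lambda t}}{b_0+b_1e^{\lambda t}},\qquad 0\le a_z\le b_z,\quad b_0+b_1=1,\quad\lambda\in\mathbb R.$$
Logistic curves are monotone, and their translates are logistic curves. We put
$$\kappa=\inf_{0\le A\le1,\ \lambda>0}\ \sup_{t}\ |A\tanh\lambda t-\varphi(t)| .$$

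**LEMMA 5.1.** $0.031\le\kappa<0.032$.

**PROOF.** Take $A=0.969$ and $\lambda=0.799$. For $t>0$, the derivative of $A\tanh\lambda t-\varphi(t)$ has the sign of $\ln(A\lambda)+t-2\ln\cosh\lambda t$. This function is strictly concave, so there are at most two critical points. They lie near $0.32$ and $1.66$, with values $-0.0314$ and $0.0316$ to four decimals. The limit at infinity is $-0.031$. This proves the upper bound.

Suppose some $A,\lambda$ give a supremum of at most $0.031$, and put $x=\lambda/3$. Taking $t\to\infty$, $t=1/3$ and $t=5/3$ gives
$$A\ge0.969,\qquad A\tanh x\ge0.2524,\qquad A\tanh5x\le0.8422 .$$
Define $x_0$ by $0.969\tanh x_0=0.2524$. Then $A\tanh5x\ge0.969\tanh5x_0$. For $x\ge x_0$ this follows from the first inequality. For $x<x_0$ it follows from the second, because $\tanh5x/\tanh x$ is decreasing. But $0.969\tanh5x_0>0.8429$, which contradicts the third. ∎

The following construction is the usual likelihood-ratio model, whose closeness to the combination function is discussed in [4]. We apply it to a hidden event instead of to $h$ itself.

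**PROPOSITION 5.1.** *Every rule base of proper tests has, at every prior, a realisation with error less than $1/2$. At prior $1/2$ it has a realisation with error at most $\kappa+\delta$, for every $\delta>0$.*

**PROOF.** Let $L$ be a logistic curve with $\lambda,b_0,b_1>0$. Test $i$ has weights of both signs. So it has a strictly positive distribution $\rho_i$ on its outcomes with $\sum_e\rho_i(e)\exp(\lambda t(e))=1$.

Choose a hidden class $z\in\{0,1\}$ with probability $b_z$. Given $z$, let $h$ and the tests be independent, let $h$ have probability $a_z/b_z$, and let outcome $e$ of test $i$ have probability $\rho_i(e)\exp(z\lambda t(e))$. Then $P(h\mid\sigma)=L(t(\sigma))$ for every consultation.

The curves $L(t)=\frac12(1+A\tanh\lambda t)$ give the second statement.

For the first, take $b_0=q$, $b_1=p$, $a_0=pq/2$ and $a_1=p(p+q/2)$. Then $L(0)=p$, and $C(L(t))\to\frac12\operatorname{sgn}t$ as $\lambda\to\infty$. There are finitely many consultations, and $|\frac12\operatorname{sgn}t-\varphi(t)|<\frac12$ for every $t$. So a large $\lambda$ suffices. ∎

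### 5.2. Passing to Infinitely Many Tests

Fix $p$ and $\Gamma$. Write $\varepsilon=\varepsilon(p,\Gamma)$, which is at most $1/2$, and let $W$ be the set of weights of $\Gamma$.

**LEMMA 5.2.** *There is a probability space carrying an event $h$ of probability $p$, a random distribution $\rho$ on $W$, and variables $X_1,X_2,\dots$ that are independent with distribution $\rho$ given $\rho$ and the truth value of $h$, such that $T_k=X_1+\dots+X_k$ satisfies*
$$\big|C(P(h\mid X_1,\dots,X_k))-\varphi(T_k)\big|\le\varepsilon\tag{5.1}$$
*almost surely, for every $k$.*

**PROOF.** For each $n$ take a realisation with $n$ tests and error at most $\varepsilon+1/n$. This bound says that
$$l_n(t(\sigma))\,P(\sigma)\le P(h\cap\sigma)\le u_n(t(\sigma))\,P(\sigma)$$
for all $\sigma$, where $[l_n(t),u_n(t)]=\{z\in[0,1]:|C(z)-\varphi(t)|\le\varepsilon+1/n\}$.

Such inequalities can be added over consultations of equal weight. They therefore remain valid if we put the tests in random order and record only the weights of their outcomes.

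Pass to a subsequence along which all finite-dimensional distributions converge. The limit is an infinite sequence that satisfies (5.1). It is exchangeable given $h$ and given its complement. Apply (F1) to each of these two conditional distributions. ∎

Let $Z=P(h\mid X_1,X_2,\dots)$. By (F2) and (5.1), almost surely
$$Z\le\varepsilon p\ \text{ if }T_k\to-\infty,\qquad Z\ge1-\varepsilon q\ \text{ if }\limsup T_k=\infty.\tag{5.2}$$

We next show that after a suitable long and balanced consultation, at most two values of $\rho$ remain plausible. The concentration argument is of the kind used by Berk [12].

**PROPOSITION 5.2.** *If $\varepsilon<(1-\gamma)/2$, there is a logistic curve $L$ with $|C(L(t))-\varphi(t)|\le\varepsilon$ on a two-sided arithmetic progression of step at most $d$.*

**PROOF.** *Step 1: both signs occur.* Suppose that the support of $\rho$ almost surely contains weights of one sign only. Choose $x$ with $P(X_1=x)>0$; by reflection we may take $x>0$. On this event $T_k\to\infty$, so (5.2) gives $C(P(h\mid X_1=x))\ge1-\varepsilon$. By (5.1) the same quantity is at most $\gamma+\varepsilon$. This contradicts the hypothesis.

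So we can choose a maximal set $B\subseteq W$ that contains both signs and satisfies $P(\operatorname{supp}\rho=B)>0$. Up to a null set, if $\rho$ is positive on all of $B$ then its support equals $B$.

*Step 2: a direction with at most two maximisers.* Consider the law of $\rho$ restricted to the distributions with support $B$, and let $K$ be its topological support within that open simplex. For $\xi\in(0,\infty)^B$ put
$$f_\xi(\theta)=\sum_{x\in B}\xi_x\ln\theta(x),\qquad \Lambda(\xi)=\max_{\theta\in K}f_\xi(\theta).$$
The sets $\{\theta\in K:f_\xi(\theta)\ge c\}$ are compact, so the maximum exists. The function $\Lambda$ is convex.

Let $H$ be the hyperplane $\sum_x\xi_xx=0$. It meets $(0,\infty)^B$, because $B$ contains both signs. By (F4), fix a positive $\xi\in H$ at which the restriction of $\Lambda$ to $H$ is differentiable.

For each maximiser $\theta$, the linear function $\xi'\mapsto f_{\xi'}(\theta)$ touches $\Lambda$ from below at $\xi$. All these linear functions therefore agree on $H$. Hence any two maximisers satisfy $\theta_1(x)=\theta_0(x)e^{\lambda x}$ for some $\lambda$. The strictly convex function $\lambda\mapsto\sum_x\theta_0(x)e^{\lambda x}$ takes the value 1 at most twice. So there are at most two maximisers.

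*Step 3: concentration.* Let $\sigma_k$ be an initial sequence of observations with $\lceil k\xi_x\rceil$ copies of each $x\in B$. Its weight is bounded in $k$, because $\xi\in H$. Only values $\rho\in K$ contribute to its probability. For these, its likelihood lies between $e^{kf_\xi(\rho)}\prod_{x\in B}\rho(x)$ and $e^{kf_\xi(\rho)}$.

Given a neighbourhood of the maximisers, there is a $\beta>0$ such that $f_\xi\le\Lambda(\xi)-2\beta$ on the rest of $K$. Also, $f_\xi(\rho)>\Lambda(\xi)-\beta$ with positive probability. So, given $\sigma_k$, the probability that $\rho$ lies outside the neighbourhood is $O(e^{-\beta k})$.

Pass to a subsequence along which $t(\sigma_k)\to t_0$ and the conditional law of $\rho$ and $h$ converges weakly. Let $b_z$ be the limiting mass at $\theta_z$, and let $a_z$ be the part of it lying in $h$. If there is only one maximiser, put $a_1=b_1=\lambda=0$. For every fixed further sequence $\tau$ of elements of $B$,
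$$P(h\mid\sigma_k\tau)\longrightarrow\frac{a_0+a_1e^{\lambda t(\tau)}}{b_0+b_1e^{\lambda t(\tau)}}=:L_0(t(\tau)).$$

By (5.1) and continuity, $|C(L_0(t))-\varphi(t_0+t)|\le\varepsilon$ on the closure of the additive semigroup generated by $B$. Take $x,x'\in B$ of opposite signs. If $x/x'$ is rational, the semigroup contains $-x$. Otherwise it is dense in $\mathbb R$. In both cases its closure contains $x\mathbb Z$. So $L(t)=L_0(t-t_0)$ has the required property on $t_0+x\mathbb Z$. ∎

### 5.3. Lower Bounds

**PROPOSITION 5.3.** *For every $p$ and $\Gamma$ we have $\varepsilon(p,\Gamma)>0$. Furthermore, $\varepsilon(1/2,\Gamma)\ge\kappa-d$.*

**PROOF.** Suppose $\varepsilon=0$. By Proposition 5.2, a logistic curve equals $F(e^t)$ on a two-sided progression. The curve then has limits 0 and 1, so its log-odds are affine in $t$. For $t<0$ the log-odds of $F(e^t)$ are $\ln p+t-\ln(1-pe^t)$. This function is strictly convex and cannot agree with an affine function at three points.

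Now let $p=1/2$. If $\varepsilon\ge(1-\gamma)/2$, then $\varepsilon+d\ge1/2$ because $d\ge\gamma$, and we are done. Otherwise take $L$ from Proposition 5.2. Since $L$ is monotone and $\varphi$ is 1-Lipschitz,
$$|2L(t)-1-\varphi(t)|\le\varepsilon+d\quad\text{for all real }t.$$
Since $\varphi$ is odd, the same bound holds for the curve
$$1-L(-t)=\frac{(b_1-a_1)+(b_0-a_0)e^{\lambda t}}{b_1+b_0e^{\lambda t}}.$$
Adding the numerators and the denominators of the two curves gives a curve $L^*$ that lies between them, and so obeys the bound too. With $\alpha=a_0+b_1-a_1\in[0,1]$,
$$2L^*(t)-1=(1-2\alpha)\tanh(\lambda t/2).$$
This function either belongs to the family defining $\kappa$ or has distance at least 1 from $\varphi$. So $\kappa\le\varepsilon+d$. ∎

For a rare hypothesis we use a different argument. Most patients must accumulate negative weight quickly, because otherwise too many would reach a high certainty factor. Such patients can account for little more than $\varepsilon p$ of the probability of $h$. Yet when their weight has only just become negative, they must still account for nearly $(1-\varepsilon)p$. The tail estimate below is of the type given by Freedman [13].

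**PROPOSITION 5.4.** *For every $\delta>0$ there is an $\eta>0$ such that $\varepsilon(p,\Gamma)\ge1/2-\delta$ whenever $\min\{p,q\}\le\eta$ and $\gamma\le\eta$.*

**PROOF.** We may assume $\delta<1/4$ and, by reflection, $p\le\eta$. Choose $v>0$ with $2\exp(-\delta^2/(4v))\le\delta/4$. Put $s=\delta/(2v)$ and $M=24/v$. Choose $\eta$ so small that
$$d\le\min\{\delta/4,\ 1/M\},\qquad 4p\,8^M\le\delta/4 .$$
Then also $sd\le1/2$. Suppose that $\varepsilon\le1/2-\delta$.

In the space of Lemma 5.2, let $m$ be the mean of $\rho$ and let $Q_k=X_1^2+\dots+X_k^2$. Let $N$ be the first $k$ with $T_k\le-\delta$, and put
$$G=\{N<\infty,\ Q_N\le v\}.$$

*Step 1: $P(G)\ge1-\delta/2$.* Let $N'$ be the first $k$ with $T_k\ge\ln4$. At that time $\varphi(T_k)\ge3/4$, so by (5.1) the probability of $h$ is at least $1/4$. Hence $P(N'<\infty)\le4p$.

Call $\rho$ *slow* if $\sum_x\rho(x)e^{Mx}>1$. For slow $\rho$ we claim that $P(N'<\infty\mid\rho)\ge8^{-M}$. If $m\ge0$, this follows from (F3). If $m<0$, there is a $\lambda\in(0,M)$ with $\sum_x\rho(x)e^{\lambda x}=1$. The martingale $e^{\lambda T_k}$, stopped at $N'$, has mean 1, is bounded by $8^M$, and tends to 0 when $N'=\infty$. This proves the claim. Consequently $P(\rho\text{ is slow})\le4p\,8^M\le\delta/4$.

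Suppose $\rho$ is not slow. The inequality $e^z\ge1+z+z^2/3$, valid for $z\ge-1$, gives
$$m+\frac M3\sum_x\rho(x)x^2\le0 .$$
So $N$ is almost surely finite, and $T_k+MQ_k/3$ is a supermartingale given $\rho$. Up to time $N$ we have $T_k\ge-\delta-d$. Optional stopping therefore gives
$$E(Q_N\mid\rho)\le\frac{3(\delta+d)}{M}\le\frac{\delta v}{4}.$$
By Markov's inequality, $P(G\mid\rho)\ge1-\delta/4$. This completes the step.

*Step 2: $P(h\cap G)\le p(1/2-3\delta/4)$.* By (F3), the event $\{m<0\}$ coincides almost surely with $\{T_k\to-\infty\}$. So (5.2) gives
$$P(h\cap\{m<0\})\le\varepsilon p .$$
On $\{m\ge0\}$, (F3) and (5.2) give $Z\ge1/2$. Hence $P(m\ge0)\le2p$.

Given a $\rho$ with $m\ge0$, the process $\exp(-sT_k-s^2Q_k)$ is a supermartingale, because $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Therefore
$$P(G\mid\rho)\le\exp(-s\delta+s^2v)=\exp(-\delta^2/(4v)).$$
Altogether $P(h\cap G)\le\varepsilon p+p\delta/4$, as claimed.

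*Step 3: the contradiction.* On $G$ we have $\varphi(T_N)\ge T_N\ge-\delta-d$. By (5.1), the actual certainty factor at time $N$ is at least $-1/2-d$. So the probability of $h$ at that time is at least $p(1/2-d)$. The event $G$ is determined by the observations up to time $N$, and hence
$$P(h\cap G)\ge p\,(1/2-\delta/4)(1-\delta/2)>p\,(1/2-\delta/2).$$
This contradicts Step 2. ∎

### 5.4. Summary

Lemma 5.1 and Propositions 5.1, 5.3 and 5.4 give the following theorem.

**THEOREM 5.1.** *For every prior $p$ and every scale $\Gamma$:*

1. $0<\varepsilon(p,\Gamma)\le1/2$.
2. $\kappa-d\le\varepsilon(1/2,\Gamma)\le\kappa$, *where* $0.031\le\kappa<0.032$.

*Moreover, $\varepsilon(p,\Gamma)\to1/2$ as $\gamma$ and $\min\{p,1-p\}$ both tend to 0.*

The upper bounds hold for each rule base of proper tests. The lower bounds hold, in the limit of many tests, uniformly over all rule bases on the scale. They remain valid if the values of the single rules are required to be exact. The upper bounds allow those values the same error as any other consultation.

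## 6. CONCLUSION

We have examined the combination function for co-concluding rules under the distribution most favourable to it. Conflicting evidence alone does not prevent exact agreement with the original definition of certainty factors. Three proper binary tests do prevent it, so for such rule bases no assumption about dependence can justify the function in all consultations. For many weak proper tests, the best attainable approximation depends strongly on the prior. The error is just over 0.03 at prior 1/2 and tends to 1/2 for rare hypotheses.

Several questions remain open. We have not determined whether arbitrarily many proper tests with more than two outcomes can be exact when the scale may vary with their number. We have not computed the limiting error at intermediate priors, and the proof of Theorem 5.1 gives no rate in the number of tests. Our errors are worst cases over consultations, not averages. Finally, we have not considered the functions for uncertain evidence and for composite hypotheses.
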